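# Randomization Replaces Connectivity: Top-$K$ Rank Aggregation under Arbitrary Passive Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies top-$K$ identification when the pattern of comparisons is arbitrary and the $n$ items are assigned to it at random. The pattern may be any multigraph of Bradley–Terry–Luce comparisons, or any family of subsets ranked under the Plackett–Luce model. It need not be connected.

Let $\Lambda$ be its Laplacian, and put $\rho_v=[(I+\Lambda)^{-1}]_{vv}-1/n$. For scores of bounded range, we prove that the separation $\Delta$ needed for error probability $n^{-2}$ has order $\min\{1,\sqrt{\max_v\rho_v\log n}\}$, for every pattern and every $K$. On a cycle, order $\Delta^{-4}\log^2n$ comparisons per edge suffice, whereas an adversarial assignment requires at least order $n\Delta^{-2}$.

At larger error probabilities the answer depends on $K$. Up to factors $n^{\varepsilon}$, and for $\Delta$ not too small, the minimax error is the chance that a top item lands on a position with $\rho_v\gtrsim\Delta^2/\log n$. For Erdős–Rényi sampling with $K$ a power of $n$, this lowers the critical average degree from $\log n$ to $\log K$. A single convex program attains all these limits.

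**Keywords:** top-$K$ ranking, Bradley–Terry–Luce model, Plackett–Luce model, random assignment, minimax limits, forest matrix

## 1 Introduction and Motivation

Peer grading, conference reviewing and the group stages of tournaments all select a few best items from local comparisons. Logistics usually dictate the pattern of comparisons, which may be poorly connected or split into separate groups. The organizer does, however, control which item takes which place, and can decide this by lottery.

Chen and Suh (2015) found the limits of this task for one random pattern. Each pair of items is selected with probability $p$ and compared $L$ times under the Bradley–Terry–Luce (BTL) model. The threshold for finding the top $K$ items is then $npL\Delta^2\asymp\log n$, where $\Delta$ is the score gap at rank $K$. They assumed $p\gtrsim\log n/n$, because the likelihood cannot compare different components of the graph. They left open tight bounds for general graphs, for other sampling models, and for the Plackett–Luce model.

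Later guarantees for general graphs allow an adversary to place the items, which makes connectivity indispensable. But Erdős–Rényi sampling has two separate virtues: it is well connected, and it is blind to the scores. We keep only the second.

Blindness is itself informative. A randomly filled group has a mean score close to the population mean, so two groups can be aligned even if they never meet. We ask (a) what separation a given pattern requires once this information is used, and (b) how the answer depends on $K$.

### 1.1 Main Contributions

First, we determine the high-confidence threshold for every design, up to constants. It is governed by the largest diagonal entry of the *forest matrix* $(I+\Lambda)^{-1}$. There are no assumptions on connectivity, degrees, numbers of repetitions, or sizes of the ranked subsets.

Second, we show that a design tolerates roughly $n/K$ poorly measured positions. Exact top-$K$ identification can therefore succeed when no estimator has small $\ell_\infty$ error.

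Third, we attain these limits with a convex program that can be solved in nearly linear time. The main difficulty is that a pair may be compared only once, so nonlinear errors could accumulate along long paths. We control them without losing a logarithmic factor.

### 1.2 Prior Art

Under Erdős–Rényi sampling, Chen et al. (2019) showed that the spectral method and the regularized maximum likelihood estimator (MLE) are each order-optimal. Chen, Gao and Zhang (2022) found sharp constants. Shah and Wainwright (2018) analyzed win counts, and Jang et al. (2017) treated uniformly sampled multiway comparisons.

For general graphs with a fixed assignment, see Hendrickx et al. (2019), Li et al. (2022) and Chen (2023). The most general entrywise bounds we know involve the spectral gap $\lambda$ of $\Lambda$ and the largest effective resistance $R_{\max}$. Yang and Ma (2026) obtain error $\lambda^{-1/2}\log^{3/2}n$ when $\lambda\gtrsim\log n$. Han, Luo and Xu (2026) obtain $\sqrt{R_{\max}\log n}+\lambda^{-1}\log^2n$ when $\lambda\gg\log^2n$. Our results use a random assignment and allow $\lambda=0$ and $R_{\max}=\infty$.

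Our sampling model is the *average-case design* of Pananjady et al. (2020). They bounded the Frobenius error in permutation-based models in terms of the degree sequence, and suggested studying other ranking models. The idea that randomization lets one compare separate blocks goes back to Yates (1940). Alsan et al. (2018) gave lower bounds on the Bayes risk in the BTL model. The forest matrix was studied by Chebotarev and Shamis (1997).

Our estimator uses rank breaking (Azari Soufiani et al., 2014) with the weights of Hajek et al. (2014). Its loss function appears as a classification surrogate in Nguyen et al. (2009). The proofs use two classical devices, the Cole–Hopf transform and Foster's bound on sums of resistances.

### 1.3 Organization and Notation

Section 2 describes the model, Section 3 states the limits, and Section 4 presents the algorithm. Section 5 lists what remains open. The proofs are in the appendices.

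We write $\mathbf 1$ for the all-ones vector and $\mathbf 1_v$ for a standard basis vector. Scalar functions act on vectors entrywise. The positive constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the range $b$ defined below, unless a subscript shows otherwise.

## 2 Problem Setup

**Comparison Model and Assumptions.**

- *Preference scores.* There are $n\ge2$ items with unknown scores in $[w_{\min},w_{\max}]$. The range $b=\log(w_{\max}/w_{\min})>0$ is fixed.

- *Design.* A design is a finite list of subsets $S_1,S_2,\dots$ of a set $[n]$ of *positions*. We call these subsets *panels*. Each has at least two elements, and repetitions are allowed.

- *Random assignment.* The items are placed on the positions by a uniformly random bijection. Let $\theta_v$ be the log-score at position $v$, centered so that $\sum_v\theta_v=0$.

- *Observations.* Panel $j$ ranks its members by the utilities $\theta_v+\xi_{j,v}$, where the $\xi_{j,v}$ are independent standard Gumbel variables. This is the Plackett–Luce model. Panels of size two give the BTL model.

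A *comparison* is a triple $e=(j,u,v)$ with $u<v$ in $S_j$. Put
$$\omega_e=\frac1{|S_j|-1},\qquad d_e=\mathbf 1_u-\mathbf 1_v,\qquad \nabla_ex=d_e^\top x .$$
Let $y_e=1$ if panel $j$ ranks $u$ above $v$, and $y_e=0$ otherwise. Then $\mathbb P\{y_e=1\}=1/(1+\exp(-\nabla_e\theta))$. Define
$$\Lambda=\sum_e\omega_ed_ed_e^\top,\qquad Q=(I+\Lambda)^{-1}.$$
For a graph with $L$ comparisons per edge, $\Lambda$ is $L$ times the graph Laplacian.

**Performance Metric.** Fix $1\le K<n$ and $0<\Delta\le b$. Consider all score vectors whose $K$th and $(K+1)$th largest log-scores differ by at least $\Delta$. This gap agrees with the separation measure of Chen and Suh up to a factor $e^b$. Let $P^*$ be the minimax probability, over this class, of failing to return the exact set of top-$K$ items. The probability includes the random assignment.

Every non-adaptive sampling scheme that is invariant under relabeling of the items is a mixture of such designs. Our bounds can be averaged over the mixture, because the priors in the lower bounds do not depend on the design.

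## 3 Minimax Ranking Limits

Since $Q\mathbf 1=\mathbf 1$, we may write
$$\rho_v:=Q_{vv}-\tfrac1n=(\mathbf 1_v-\tfrac1n\mathbf 1)^\top Q(\mathbf 1_v-\tfrac1n\mathbf 1).$$
Set
$$\rho=\max_v\rho_v,\qquad N(r)=\#\{v:\rho_v>r\}.$$
The positions counted by $N(r)$ are called *weak* at level $r$.

**Theorem 1 (Identifiability).** *For every design and every $r>0$,*
$$P^*\le n\,e^{-c\Delta^2/r}+\frac{C}{r\Delta}\cdot\frac{KN(r)}n .\tag{1}$$
*Algorithm 1 below achieves this bound. In particular, $P^*\le ne^{-c\Delta^2/\rho}$.*

**Theorem 2 (Minimax Lower Bounds).** *For every design and every $\Delta\le c$, the following hold.*

*(a) For every $K$, $\;P^*\ge (c/n)\,e^{-C\Delta^2/\rho}$.*

*(b) If $K\le n/2$ and $r\ge8/n$, then*
$$P^*\ge c\min\Big\{1,\ \frac{KN(r)}n,\ rN(r)\Big\}\,e^{-C\Delta^2/r}.$$

*(c) Suppose that $K\le n/2$ and $N(r)\ge\max\{n/K,\,C/r\}$. If $\Delta^2\le cr\log(rN(r))$ and $\Delta\log(2/r)\le c$, then $P^*\ge c$.*

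Theorem 1 and part (a) settle the problem at the confidence level of Chen and Suh's achievability theorem.

**Corollary 3 (Threshold for Every Design).** *Let $n\ge C$. If $\Delta^2\ge C\rho\log n$, then $P^*\le n^{-2}$. If $\Delta^2\le c\min\{1,\rho\log n\}$, then $P^*>n^{-2}$.*

Parts (b) and (c) describe what happens below this threshold.

**Corollary 4 (Dependence on $K$).** *Fix $\varepsilon\in(0,1)$. Let $K\le n/2$ and $n^{-\varepsilon/4}\le\Delta\le c$, and put $r_-=c\Delta^2/\log n$ and $r_+=C_\varepsilon\Delta^2/\log n$. For large $n$ and every design,*
$$n^{-\varepsilon}\min\Big\{1,\frac{KN(r_+)}n\Big\}\le P^*\le n^{\varepsilon}\,\frac{KN(r_-)}n+n^{-10}.$$
*If also $K\le n^{1-\varepsilon}$, $\Delta\le c/\log\log n$ and $N(r_+)\ge n/K$, then $P^*\ge c$.*

This has a sharp consequence in the original model.

**Corollary 5 (Below the Connectivity Threshold).** *Consider Erdős–Rényi sampling with $p=\alpha\log n/n$ and $L$ comparisons per edge. Let $K=\lceil n^\beta\rceil$ and $\Delta=n^{-o(1)}$, where $\alpha>0$ and $0\le\beta<1$ are fixed.*

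- *If $\alpha>\beta$ and $npL\Delta^2\ge C_{\alpha,\beta}\log n$, the minimax error tends to $0$.*
- *If $\alpha<\beta$, it tends to $1$, whatever the value of $L$.*

The table gives the order of $\rho$ for several designs. Its last column lists the largest effective resistance. Under an adversarial assignment, small error requires $\Delta^2\gtrsim\min\{1,R_{\max}\}$ (see the end of Appendix B).

| Design, each panel repeated $L$ times | $\rho$ | $R_{\max}$ |
|---|---|---|
| Erdős–Rényi graph, $np\ge C\log n$ | $1/(npL)$ | $1/(npL)$ |
| Two-dimensional torus, $L\le n$ | $\log(1+L)/L$ | $(\log n)/L$ |
| Cycle, $L\le n^2$ | $1/\sqrt L$ | $n/L$ |
| Disjoint panels of size $M\le n/2$ | $1/M+1/L$ | $\infty$ |

We draw three further conclusions, whose calculations are in Appendix C.

- **Component Size vs. Connectivity.** Let $k=\lceil C\Delta^{-2}\log n\rceil$. On any graph whose components have at least $k$ vertices, $L\ge k^2$ comparisons per edge give error at most $n^{-2}$. Conversely, a component of size $m\le n/2$ forces $\rho\ge1/(2m)$ for every $L$.

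- **Local Designs Are Optimal.** For $\Delta\le c$, every design needs $\sum_j|S_j|\gtrsim n\Delta^{-2}\log n$ to reach error $n^{-2}$. Disjoint panels with $M\asymp L\asymp\Delta^{-2}\log n$ attain this order, with no comparison between groups.

- **Ranking vs. $\ell_\infty$ Estimation.** When $\beta<\alpha<1$, the graph in Corollary 5 has many isolated vertices, so uniformly consistent score estimation is impossible. The top $K$ items can still be identified exactly.

## 4 Ranking Scheme: Shrinkage Meets Rank Breaking

The scheme shrinks all scores toward their common mean, which aligns distant parts of the design. It also freezes the weak positions and withholds selection from the positions they influence.

### 4.1 Algorithm: Forest Ranking

Let $\chi$ be the odd function equal to $t$ on $[0,2b]$, to $4b-t$ on $[2b,4b]$, and to $0$ beyond $4b$. Define the loss $\ell$ by
$$\ell(0)=1,\qquad\ell'(0)=-2,\qquad\ell''=e^{-\chi}.$$
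Thus $\ell(t)=e^{-t}-t$ on $[-2b,2b]$. The objective is
$$\Phi(x)=\tfrac12\|x\|_2^2+\sum_e\omega_e\,\ell\big(x_{\mathrm{winner}(e)}-x_{\mathrm{loser}(e)}\big).$$

> **Algorithm 1: Forest Ranking**
>
> **Input:** the observed rankings, the range $b$, the separation $\Delta$, and a level $r$.
>
> 1. Set $\mathcal F=\{v:\rho_v>r\}$.
> 2. Let $\hat x$ minimize $\Phi$ subject to $x=0$ on $\mathcal F$.
> 3. Let $H$ solve $(I+\Lambda)H=0$ outside $\mathcal F$, with $H=1$ on $\mathcal F$.
>
> **Output:** among the positions with $H_v\le c_0\Delta$, the $K$ with the largest $\hat x_v$.

Here $c_0$ is a small constant. If fewer than $K$ positions qualify, the output is arbitrary. For $r\ge\rho$ we have $\mathcal F=\emptyset$ and $H=0$, so the algorithm simply sorts the minimizer of $\Phi$ and does not use $\Delta$.

Put $A=e^{2b}$. The Hessian of $\Phi$ lies between $A^{-1}(I+\Lambda)$ and $A(I+\Lambda)$. Gradient descent on the unfrozen coordinates, preconditioned by $I+\Lambda$ and with step $1/A$, therefore contracts by a factor $1-A^{-2}$ in the norm defined by $I+\Lambda$.

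Each step needs one diagonally dominant linear solve, to constant relative accuracy. Once $\mathcal F$ and the weighted win counts are given, the running time is thus nearly linear in $n$ plus the number of distinct compared pairs (Spielman and Teng, 2014).

### 4.2 Control of the $\ell_\infty$ Error

We first explain the choice of loss heuristically. Put $\psi_1(t)=\ell'(t)$ and $\psi_0(t)=-\ell'(-t)$. The estimate satisfies
$$\hat x+\sum_e\omega_e\psi_{y_e}(\nabla_e\hat x)\,d_e=0\quad\text{outside }\mathcal F.\tag{2}$$
On $[-2b,2b]$ we have $\psi_1(t)=-1-e^{-t}$ and $\psi_0(t)=1+e^t$. Hence the mean $\Psi_e(t)=\mathbb E[\psi_{y_e}(t)\mid\theta]$ obeys
$$\Psi_e(\nabla_e\theta)=0,\qquad\Psi_e'(\nabla_e\theta)=1.\tag{3}$$

The slope in (3) does not depend on the scores, as it would for the likelihood. With $\mathcal F=\emptyset$, linearizing (2) therefore gives
$$\hat x-\theta\approx-Q\theta+\text{noise},$$
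where the matrix $Q$ does not depend on the assignment. Both terms have variance $O(\rho_v)$ at position $v$. The next theorem shows that the nonlinear terms preserve this order.

**Theorem 6 (Entrywise Error).** *Fix any assignment. Suppose that $\rho_v\le r$ outside $\mathcal F$, that $r\log n\le c$, and that either $\mathcal F=\emptyset$ or $r\ge1/n$. Put $\tau=\max_{v\notin\mathcal F}|(Q\theta)_v|$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$|\hat x_v-\theta_v|\le C\Big(\tau+\sqrt{r\log(n/\delta)}+H_v\Big)\qquad\text{for all }v\notin\mathcal F.$$

### 4.3 Discussion

**Imperfect Randomization.** The assignment enters Theorem 6 only through $\tau$. Any assignment that keeps the local averages $Q\theta$ small is as good as a random one.

**No Tuning.** If $\mathcal F=\emptyset$ and $\|\hat x-\theta\|_\infty\le b/2$, then all differences $\nabla_e\hat x$ lie in $[-2b,2b]$. In that case $\hat x$ also minimizes the objective with the unmodified loss $e^{-t}-t$. That estimator therefore attains the threshold of Corollary 3 without knowing $b$ or $\Delta$.

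## 5 Conclusion

Under random assignment, the diagonal of the forest matrix determines the difficulty of top-$K$ ranking. Its largest entry gives the high-confidence threshold for every design, and its entries of rank about $n/K$ govern the constant-error regime.

Several limitations remain. The bounds in Corollary 4 match only up to factors $n^\varepsilon$, and the constant-error converse needs $\Delta\lesssim1/\log\log n$. We have not optimized the dependence on $b$. Panels that report only a winner are not covered.

## Appendix A. Performance Guarantees for Forest Ranking

We use the following **maximum principle**. Let $\Lambda'$ be a Laplacian with nonnegative weights. If $(I+\Lambda')f\le0$ outside a set and $f\le0$ on that set, then $f\le0$ everywhere. To see this, evaluate at a positive maximum of $f$.

For multipliers $\gamma_e\in[A^{-1},A]$, put $\Lambda_\gamma=\sum_e\omega_e\gamma_ed_ed_e^\top$. Let $G_\gamma$ be the inverse of the principal submatrix of $I+\Lambda_\gamma$ outside $\mathcal F$, padded with zeros. Write $G$ for the case $\gamma\equiv1$, and set
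$$\|a\|_G^2=a^\top Ga,\qquad R_e=\|d_e\|_G^2 .$$

By the maximum principle, $G_\gamma$ has nonnegative entries and row sums at most one. Also, $a^\top G_\gamma a$ is the maximum of $2a^\top x-x^\top(I+\Lambda_\gamma)x$ over $x$ vanishing on $\mathcal F$. It follows that
$$G_\gamma\preceq AG,\qquad G\preceq Q,\qquad\sum_e\omega_e(\nabla_eG_\gamma a)^2\le A^2\|a\|_G^2.\tag{4}$$

We also use a **secant rule**. Let $T(x)=x+\sum_e\omega_ef_e(\nabla_ex)d_e$, where each $f_e'$ takes values in $[A^{-1},A]$. If $x$ and $x'$ vanish on $\mathcal F$, the mean value theorem gives multipliers $\gamma$ such that
$$x-x'=G_\gamma\big(T(x)-T(x')\big).\tag{5}$$
The derivatives of $\psi_0$, $\psi_1$ and $\Psi_e$ take values in $[A^{-1},A]$ and are $A$-Lipschitz. Moreover, $\psi_0-\psi_1$ is bounded, because its derivative vanishes outside $[-4b,4b]$.

### A.1 Proof of Theorem 6

If $\mathcal F=\emptyset$, put $a_v=\mathbf 1_v-\mathbf 1/n$. In this case, summing (2) gives $\mathbf 1^\top\hat x=0$. Otherwise put $a_v=\mathbf 1_v$. In both cases the hypotheses give
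$$\hat x_v=a_v^\top\hat x,\qquad\|a_v\|_G^2\le2r,\qquad R_e\le8r.\tag{6}$$

Call a pair $k=(j,v)$ with $v\in S_j$ a *slot*, and write $e\sim k$ if comparison $e$ involves it. Each comparison involves two slots, and $\sum_{e\sim k}\omega_e=1$. The proof rests on three lemmas, which we prove afterwards.

**Lemma 7 (Stability).** *Fix the values of $\xi$. For each slot $k$, let $D^k$ be the change in $\hat x$ when $\xi_k$ alone is replaced by an arbitrary value. Then, for every vector $a$,*
$$\text{(i)}\ \ |a^\top D^k|\lesssim\sqrt r\,\|a\|_G,\qquad\qquad\text{(ii)}\ \ \sum_k(a^\top D^k)^2\lesssim\|a\|_G^2 .$$

**Lemma 8 (Length of the Flow).** *For all multipliers $\gamma$ and all $v\notin\mathcal F$, the vector $h=G_\gamma\mathbf 1_v$ satisfies*
$$\sum_e\omega_e|\nabla_eh|\sqrt{R_e}\lesssim\sqrt{\log n}.$$

**Lemma 9 (Noiseless Error).** *Let $\bar x$ minimize $\mathbb E\Phi$ subject to $x=0$ on $\mathcal F$. Then $|\bar x_v-\theta_v|\lesssim\tau+H_v$ for all $v\notin\mathcal F$.*

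*Fluctuations.* Put $\mu=\mathbb E\hat x$. Lemma 7(ii) lets us apply Lemma 10 (Appendix D) to $\pm a^\top\hat x$. Taking $a=d_e$ gives $\operatorname{Var}(\nabla_e\hat x)\lesssim R_e$. Taking $a=a_v$ and a union bound gives, with probability at least $1-\delta$,
$$\|\hat x-\mu\|_\infty\lesssim\sqrt{r\log(n/\delta)}.\tag{7}$$

*Bias.* Taylor's formula gives
$$\mathbb E\psi_{y_e}(\nabla_e\hat x)=\Psi_e(\nabla_e\mu)+\mathbb E\big[\psi'_{y_e}(\nabla_e\mu)\,\nabla_e(\hat x-\mu)\big]+O(R_e).$$
Let $\hat x'$ be the estimate after the two slots of $e$ are resampled independently. It has mean $\mu$ and is independent of $y_e$. We may therefore replace $\hat x-\mu$ by $\hat x-\hat x'$ in the middle term. Two applications of Lemma 7(i) bound that term by $C\sqrt{rR_e}$. By (6), we also have $R_e\lesssim\sqrt{rR_e}$.

Taking expectations in (2) now yields, outside $\mathcal F$,
$$\mu+\sum_e\omega_e\Psi_e(\nabla_e\mu)d_e=\sum_e\omega_e\eta_ed_e,\qquad|\eta_e|\lesssim\sqrt{rR_e}.$$
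The vector $\bar x$ satisfies the same equation with right side zero. By (5) and Lemma 8,
$$|\mu_v-\bar x_v|=\Big|\sum_e\omega_e\eta_e\nabla_e(G_\gamma\mathbf 1_v)\Big|\lesssim\sqrt{r\log n}.$$
Together with (7) and Lemma 9, this proves the theorem. ∎

**Proof of Lemma 7.** Subtract the two instances of (2). Outside $\mathcal F$,
$$D^k+\sum_e\omega_e\big[\psi_{y_e}(\nabla_e\hat x+\nabla_eD^k)-\psi_{y_e}(\nabla_e\hat x)\big]d_e=q^k,\qquad q^k=\sum_{e\sim k}\omega_es_e^kd_e.\tag{8}$$
The coefficients $s_e^k$ account for the changed outcomes, so $|s_e^k|\le\|\psi_0-\psi_1\|_\infty$. By (6), $\|q^k\|_G\lesssim\sqrt r$.

The secant rule gives $D^k=G_{\gamma^k}q^k$ for some multipliers $\gamma^k$. Now (4) yields (i), and also
$$\sum_e\omega_e(\nabla_eD^k)^2\lesssim r.\tag{9}$$

For (ii), linearize (8) with the multipliers $\gamma_e=\psi'_{y_e}(\nabla_e\hat x)$, which do not depend on $k$. The remainder on comparison $e$ is $O((\nabla_eD^k)^2)$. With $g=G_\gamma a$, we obtain
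$$|a^\top D^k|\lesssim\sum_{e\sim k}\omega_e|\nabla_eg|+\sum_e\omega_e(\nabla_eD^k)^2|\nabla_eg|.$$
By Cauchy–Schwarz and (9),
$$(a^\top D^k)^2\lesssim\sum_{e\sim k}\omega_e(\nabla_eg)^2+r\sum_e\omega_e(\nabla_eD^k)^2(\nabla_eg)^2.$$

Let $\Sigma=\max_e\sum_k(\nabla_eD^k)^2$, which is finite. Summing over $k$ and using (4) gives
$$\sum_k(a^\top D^k)^2\lesssim(1+r\Sigma)\|a\|_G^2.\tag{10}$$
Choosing $a=d_e$ in (10) shows that $\Sigma\le Cr(1+r\Sigma)$. Since $r$ is below a small constant, $\Sigma\lesssim r$. Substituting this into (10) proves (ii). ∎

**Proof of Lemma 8.** Put $\tilde h=h+\mathbf 1/n$, so that $\sum_u\tilde h_u\le2$. Define $E_e=(\nabla_eh)(\nabla_e\log\tilde h)\ge0$. The vector $\log(n\tilde h)$ is nonnegative and vanishes on $\mathcal F$. Therefore
$$\sum_e\omega_e\gamma_eE_e=\langle\Lambda_\gamma h,\log(n\tilde h)\rangle=\langle\mathbf 1_v-h,\log(n\tilde h)\rangle\le\log(n+1).\tag{11}$$

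For $S\subseteq[n]$, let $\Lambda_S$ be the Laplacian of the comparisons with both ends in $S$. The matrix $G^{1/2}\Lambda_SG^{1/2}$ has rank at most $|S|$ and eigenvalues in $[0,1]$. Its trace is $\sum_{e\subseteq S}\omega_eR_e$, so this sum is at most $|S|$.

Let $m_e$ be the smaller value of $\tilde h$ at the two ends of $e$. Integrating the last bound over the level sets $S=\{\tilde h>t\}$ gives
$$\sum_e\omega_em_eR_e\le2.\tag{12}$$

If the values of $\tilde h$ at the ends of $e$ differ by a factor of at most two, then $(\nabla_eh)^2\le2m_eE_e$. By Cauchy–Schwarz, (11) and (12), these comparisons contribute $O(\sqrt{\log n})$.

On every other comparison, $|\nabla_eh|\le E_e/\log2$. By (6) and (11), these contribute $O(\sqrt r\log n)$. This is also $O(\sqrt{\log n})$, because $r\log n\le c$. ∎

**Proof of Lemma 9.** Put $z=\bar x-\theta$. For $v\notin\mathcal F$, stationarity reads
$$z_v+\sum_{e\ni v}\omega_e\,g_{e,v}(z_v-z_u)=-\theta_v,\tag{13}$$
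where $u$ denotes the other end of $e$. The function $g_{e,v}(t)$ is $\Psi_e(\nabla_e\theta+t)$ or $-\Psi_e(\nabla_e\theta-t)$, according to the orientation of $e$. By (3), each such function $g$ has $g(0)=0$ and $g'(0)=1$. Its derivative lies in $[A^{-1},A]$ and is $A$-Lipschitz.

Since $z=-\theta$ on $\mathcal F$, evaluating (13) at the extrema of $z$ shows that $\|z\|_\infty\le b$. The vector $z^0=-Q\theta$ satisfies $(I+\Lambda)z^0=-\theta$, so $\|z^0\|_\infty\le b$ and $\|\Lambda z^0\|_\infty\le2b$.

Set $\kappa=2Ae^A$. We claim that, for all real $s$ and $t$,
$$g(s+t)-s\ \ge\ \frac{1-e^{-\kappa t}}{\kappa}-As^2.\tag{14}$$

- If $t\ge A/\kappa$, then $g(s+t)-g(s)\ge1/\kappa$ and $g(s)-s\ge-As^2/2$.
- If $t<A/\kappa$, Taylor's formula gives both $g(s+t)-s\ge t-At^2-As^2$ and $(1-e^{-\kappa t})/\kappa\le t-\frac\kappa2e^{-A}t^2=t-At^2$.

This proves (14). Now put
$$\zeta=z-z^0,\qquad U=e^{\kappa\zeta},\qquad\Gamma_v=\sum_{e\ni v}\omega_e(\nabla_ez^0)^2 .$$
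Subtract the equation for $z^0$ from (13), and apply (14) with $s=z^0_v-z^0_u$ and $t=\zeta_v-\zeta_u$. After multiplying by $\kappa U_v$, we obtain
$$U_v\log U_v+(\Lambda U)_v\le\kappa AU_v\Gamma_v\le C_1\Gamma_v,\qquad C_1=\kappa Ae^{2\kappa b}.$$

We have $U\log U\ge U-\mathbf 1$ and the identity $\Gamma=2z^0\Lambda z^0-\Lambda[(z^0)^2]$, with entrywise products. Hence $F=U-\mathbf 1+C_1(z^0)^2$ satisfies
$$(I+\Lambda)F\le C_1\big(2z^0\Lambda z^0+(z^0)^2\big)\le5bC_1\tau\quad\text{outside }\mathcal F.$$
On $\mathcal F$, the vector $F$ is bounded by a constant $C_2$. The maximum principle gives $F\le5bC_1\tau\mathbf 1+C_2H$.

Since $\kappa\zeta\le U-\mathbf 1\le F$, we conclude that $z_v\lesssim\tau+H_v$ outside $\mathcal F$. The bound on $-z_v$ follows on replacing $z$, $\theta$ and $g(t)$ by $-z$, $-\theta$ and $-g(-t)$. ∎

### A.2 Proof of Theorem 1

Put $\delta=ne^{-c\Delta^2/r}$. The bound (1) is trivial if $\delta\ge1$. It is also trivial if $N(r)\ge1$ and $r<1/n$. In the remaining cases the hypotheses of Theorem 6 hold, provided that $c$ is small.

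*The local averages.* Write $(Q\theta)_v=q^\top\theta$ with $q=Q(\mathbf 1_v-\mathbf 1/n)$. This variable has mean zero, and $\|q\|_2^2\le\rho_v$ because $Q^2\preceq Q$.

Reveal the scores in order of decreasing $|q_u|$. When $\theta_u$ is revealed, the conditional mean of $q^\top\theta$ is affine in $\theta_u$. Its slope is $q_u$ minus the average of the later coefficients. The martingale increment is therefore at most $2b|q_u|$ in absolute value. Azuma's inequality and a union bound give $\tau\lesssim\sqrt{r\log(n/\delta)}$ with probability at least $1-\delta/2$.

Apply Theorem 6 with $\delta/2$, and take $c$ and $c_0$ small. Every position with $H_v\le c_0\Delta$ then lies outside $\mathcal F$. With probability at least $1-\delta$, all these positions satisfy $|\hat x_v-\theta_v|\le\Delta/4$. On this event, the output is correct unless a top item occupies a position with $H_v>c_0\Delta$.

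*The excluded positions.* By the maximum principle,
$$0\le H\le\sum_{u\in\mathcal F}\frac{Q\mathbf 1_u}{Q_{uu}} .$$
The columns of $Q$ sum to one, so $\sum_vH_v\le N(r)/r$. At most $N(r)/(c_0r\Delta)$ positions are therefore excluded. The position of each top item is uniform, and a union bound over the $K$ top items gives the second term of (1). ∎

## Appendix B. Proof of the Minimax Lower Bounds (Theorem 2)

**The prior.** Here we drop the centering and work with log-scores in $[-b/2,b/2]$. Put $b_0=b/10$ and assume $2\Delta\le b_0$. Let $f$ be the density proportional to $\exp\{-1/(b_0^2-x^2)\}$ on $(-b_0,b_0)$.

For integers $J\le K$ and $m\ge2$ chosen below, divide the items uniformly at random into $K-J$ *high* items, $m$ *marked* items, and the remaining *low* items. Draw $s$ and the $X_i$ independently from $f$.

- A high item $i$ has log-score $4b_0+X_i$.
- A low item $i$ has log-score $-4b_0+X_i$.
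- A marked item has log-score $s$ plus a *label* in $\{-\Delta,0,\Delta\}$. The labels are arranged uniformly at random.

This prior is exchangeable, so the identities of the items carry no information. We reveal which positions are high, low and marked. The set $\mathcal M$ of marked positions is a uniform $m$-subset of $[n]$. Let $X$ collect $s$, the $X_i$ and all Gumbel variables, and let $\nu$ be its product law.

**Changing a label is a shift of $X$.** Write $\mathcal E(\varphi)=\varphi^\top(I+\Lambda)\varphi$. Call $\varphi$ *admissible for* $v\in\mathcal M$ if $\|\varphi\|_\infty\le1$ and $\varphi-\mathbf 1_v$ equals a constant $\varphi_0$ on $\mathcal M$.

Suppose that the label at $v$ is raised by $t\le2\Delta$. Subtract $t\varphi$ from the log-scores, and add $t(\varphi_u-\bar\varphi_j)$ to $\xi_{j,u}$, where $\bar\varphi_j$ is the mean of $\varphi$ on $S_j$. No ranking changes, and the original labels are restored with $s$ replaced by $s-t\varphi_0$.

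Raising the label thus has the same effect on the data as replacing $X$ by $X+h$ for a fixed vector $h$. Since
$$\sum_{u\in S_j}(\varphi_u-\bar\varphi_j)^2=\frac1{|S_j|}\sum_{u<u'\in S_j}(\varphi_u-\varphi_{u'})^2,$$
this vector satisfies
$$\|h\|_2^2\le4\Delta^2\mathcal E(\varphi),\qquad\|h\|_\infty\le4\Delta.\tag{15}$$

Both $f$ and the Gumbel density have square roots with square-integrable derivatives. A shift by $h_i$ therefore has Hellinger affinity at least $1-Ch_i^2$. For small $\Delta$, the affinity of the product laws is at least $\exp(-C\|h\|_2^2)$. By Le Cam's inequality, every test between two equally likely labels at $v$ errs with probability at least
$$\tfrac14\exp\{-C\Delta^2\mathcal E(\varphi)\}.\tag{16}$$

**Labels for parts (a) and (b).** Take $m=2J$. Use one label $0$, together with $J-1$ labels of each sign and one further label whose sign is a fair coin. In both cases the gap at rank $K$ is $\Delta$.

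Let $v\in\mathcal M$ be chosen as a function of $\mathcal M$, and reveal all other labels. With probability $1/2$ they consist of the zero and $J-1$ labels of each sign. The label at $v$ is then uniform on $\{\pm\Delta\}$, and it determines whether $v$ holds a top item. So (16) applies.

**Part (a).** Take $J=1$. For $\mathcal M=\{u,v\}$, put
$$R_{uv}=(\mathbf 1_v-\mathbf 1_u)^\top Q(\mathbf 1_v-\mathbf 1_u),\qquad\varphi=Q(\mathbf 1_v-\mathbf 1_u)/R_{uv}.$$
Then $\varphi_v-\varphi_u=1$ and $\mathcal E(\varphi)=1/R_{uv}$. The entries of $\varphi$ sum to zero. Its positive maximum can occur only at $v$, and its negative minimum only at $u$. Hence $\varphi$ is admissible.

Let $v$ maximize $\rho_v$. The average of $R_{uv}$ over $u\in[n]$ is $\rho+n^{-1}\sum_u\rho_u\ge\rho$, and every $R_{uv}$ is at most $4\rho$. So at least $n/7$ positions $u$ have $R_{uv}\ge\rho/2$. The set $\mathcal M$ is such a pair with probability at least $2/(7n)$, and (16) proves (a).

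**Localized shifts.** For (b) and (c) we may assume $N:=N(r)\ge1$, so that $r<1$. For a weak position $v$, define
$$\varphi^v=\big(2Q\mathbf 1_v/Q_{vv}-\mathbf 1\big)_+ .$$
The maximum principle gives $Q_{uv}\le Q_{vv}$, so $0\le\varphi^v\le1$ and $\varphi^v_v=1$. Since $\sum_uQ_{uv}=1$, the support of $\varphi^v$ has at most $2/r$ elements. The map $x\mapsto(x-1)_+$ is a contraction fixing $0$, so $\mathcal E(\varphi^v)\le4/Q_{vv}\le4/r$.

Let $\mathcal T$ be the set of weak $v\in\mathcal M$ such that the support of $\varphi^v$ contains no other marked position. For $v\in\mathcal T$, the vector $\varphi^v$ is admissible.

Suppose that $m\le rn/4$, and put $\sigma=mN/n$. A union bound over the support gives $\mathbb E|\mathcal T|\ge\sigma/2$. Comparison with the hypergeometric number of weak marked positions gives $\mathbb E|\mathcal T|^2\le\sigma^2+\sigma$. By the Paley–Zygmund inequality,
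$$\mathbb P\{|\mathcal T|>\sigma/4\}\ge\frac{\sigma}{16(1+\sigma)}.\tag{17}$$

**Part (b).** Put $M=\lfloor rn/8\rfloor$, $J=\min\{K,M\}$ and $m=2J$. By (17), $\mathcal T$ is nonempty with probability at least $c\min\{1,KN/n,rN\}$. Applying (16) to its first element proves (b).

**Part (c).** Keep $M$ and $J$, but take $m=J+M$, with $J$ labels $\Delta$ and $M$ labels $0$. The gap at rank $K$ is again $\Delta$. Now $\sigma\ge rN/16$ is large, and $JN/n\ge1$. By (17), $|\mathcal T|>\sigma/4$ with probability at least $1/32$. Condition on such a set $\mathcal M$.

Let $Y$ count the labels $\Delta$ in $\mathcal T$. It is hypergeometric, with $1/4\le\mathbb EY\le|\mathcal T|/2$. Thus $\mathbb P\{Y\ge1\}\ge1-e^{-1/4}$, and Chebyshev's inequality gives $\mathbb P\{Y>3|\mathcal T|/4\}\le8/|\mathcal T|$. So $1\le Y\le3|\mathcal T|/4$ with probability bounded below.

On this event, hide one uniformly chosen label $\Delta$ in $\mathcal T$, and reveal the positions of all other labels $\Delta$. The hidden position is uniform among $M'\ge|\mathcal T|/4\ge rN/256$ candidates, and a correct scheme must find it.

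Take as reference the configuration in which the hidden label is $0$. Candidate $v$ then corresponds to a shift $\nu_v$ of $\nu$ by a vector $h$, with $\|h\|_2^2\lesssim\Delta^2/r$ by (15). For every $Z>0$, the success probability is at most
$$\frac{Z}{M'}+\max_v\nu_v\Big\{\frac{d\nu_v}{d\nu}>Z\Big\},\tag{18}$$
where the ratio is infinite outside the support of $\nu$.

Under $\nu_v$, the log-ratio is distributed as $\sum_i[V_i(X_i+h_i)-V_i(X_i)]$. Here $X\sim\nu$, and $V_i$ is the negative log-density of coordinate $i$.

At most $2/r$ coordinates with density $f$ are shifted, each by at most $\Delta$. The probability that one of them lies within $2\Delta$ of $\pm b_0$ is at most $(C/r)e^{-c/\Delta}$. This is at most $1/8$ by the assumption on $\Delta\log(2/r)$. Outside that event, Taylor's formula bounds the log-ratio by
$$\sum_ih_iV_i'(X_i)+C\sum_ih_i^2W_i,$$
where $W_i=(b_0-|X_i|)^{-3}$ for the density $f$, and $W_i=e^{-X_i}$ for the Gumbel density.

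The variables $V_i'(X_i)$ are independent and centered with bounded variance, and $\mathbb EW_i\lesssim1$. By Markov's inequality, the second term in (18) is at most $1/4$ when $\log Z=C(1+\Delta^2/r)$. The hypotheses of (c) give $Z\le C\sqrt{rN}\le M'/4$. The conditional error is therefore at least $1/2$, which proves (c). ∎

**Adversarial assignments.** For comparison, let $u,v$ attain $R_{\max}$. Let $\varphi\in[0,1]^n$ be the voltage with $\varphi_v=1$ and $\varphi_u=0$, so that $\varphi^\top\Lambda\varphi=1/R_{\max}$.

Take $\theta_u=0$ and $\theta_v=-\Delta$, with $K-1$ other entries equal to $4b_0$ and the rest equal to $-4b_0$. The vectors $\theta$ and $\theta+2\Delta\varphi$ have different top sets. Their data differ by a shift of the Gumbel variables alone. As in (16), the error is at least $\frac14\exp(-C\Delta^2/R_{\max})$.

## Appendix C. Corollaries and Examples

**Corollaries 3 and 4.** Corollary 3 follows from Theorem 1 with $r=\rho$ and from Theorem 2(a).

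For the upper bound in Corollary 4, apply (1) at $r_-$ and note that $1/(r_-\Delta)\lesssim n^{3\varepsilon/4}\log n$. For the lower bound, apply Theorem 2(b) at $r_+$. When $C_\varepsilon$ is large, the exponential factor is at least $n^{-\varepsilon/4}$, and $r_+\ge n^{-\varepsilon/2}/\log n$. Under the additional assumptions, $r_+N(r_+)\ge n^{\varepsilon/3}$ for large $n$, so Theorem 2(c) applies.

**Component size.** We use the formula $Q_{vv}=\max_{\varphi\ne0}\varphi_v^2/\mathcal E(\varphi)$. A connected set of $k$ vertices containing $v$ has a vertex $u$ with $\varphi_u^2\le\|\varphi\|_2^2/k$. Along a path in that set, $(\varphi_v-\varphi_u)^2\le(k/L)\varphi^\top\Lambda\varphi$. By Cauchy–Schwarz,
$$Q_{vv}\le\frac1k+\frac kL .$$
Conversely, the indicator of a component of size $m$ shows that $Q_{vv}\ge1/m$ on that component.

**Corollary 5.** Suppose that $\alpha>\beta$, and take $r=c\Delta^2/\log n=n^{-o(1)}$. By the Chernoff bound, there is $\eta>0$ such that a binomial variable of mean $(\alpha-o(1))\log n$ is below $d=\lceil\eta\log n\rceil$ with probability at most $n^{-(\alpha+\beta)/2}$.

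Grow a tree from $v$, level by level. Give the root $d$ unused neighbors and each later vertex two, and stop once there are at least $2/r$ leaves. The tree has $n^{o(1)}$ vertices, and each step examines new pairs. The construction therefore fails with probability at most $n^{-(\alpha+\beta)/2+o(1)}$.

When it succeeds, the uniform unit flow from $v$ to the leaves has squared norm at most $2/d$. Comparing $\varphi_v$ with the average of $\varphi$ over the leaves gives
$$Q_{vv}\le\frac2{dL}+\frac r2\le r,$$
provided that $C_{\alpha,\beta}$ is large. Averaging (1) over the graph bounds the error by $o(1)+n^{(\beta-\alpha)/2+o(1)}$.

If $\alpha<\beta$, then with probability tending to one there are $n^{1-\alpha+o(1)}$ isolated vertices, and $n^{\beta-\alpha+o(1)}$ of them hold top items. Under an exchangeable prior, these form a uniform subset of the isolated vertices, even given their number and all the data. The chance of guessing this subset tends to zero. ∎

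**The table and the sample size.** If $0=\lambda_0\le\lambda_1\le\dots\le\lambda_{n-1}$ are the eigenvalues of $\Lambda$, then
$$\frac1n\sum_v\rho_v=\frac1n\sum_{i\ge1}\frac1{1+\lambda_i}.\tag{19}$$
For vertex-transitive designs this equals $\rho$. On the cycle, $\lambda_i\asymp L(i/n)^2$, and on the torus, $\lambda_i\asymp Li/n$. For disjoint panels, $n/M$ eigenvalues vanish and the others equal $LM/(M-1)$. Summing gives the last three rows of the table.

Since $\operatorname{tr}\Lambda=\sum_j|S_j|$, Jensen's inequality in (19) gives
$$\rho\gtrsim\frac n{n+\sum_j|S_j|}.$$
This yields the sample size bound in Section 3 and the lower bound in the first row. The upper bound in that row follows from $\lambda_1\gtrsim npL$, which holds with high probability (Chen et al., 2019). The resistances in the table are standard.

## Appendix D. Concentration Inequality

The following statement combines the Efron–Stein inequality with Theorem 6.7 of Boucheron et al. (2013).

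**Lemma 10.** *Let $Z$ be a bounded function of finitely many independent variables. Let $Z_k$ be its infimum over the $k$th variable, with the others fixed. If $\sum_k(Z-Z_k)^2\le V$ always, then $\operatorname{Var}Z\le V$ and*
$$\mathbb P\{Z-\mathbb EZ>t\}\le e^{-t^2/(2V)}\qquad\text{for all }t>0.$$

In our application $\hat x$ takes finitely many values, so the infima are attained.
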